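# NEWTON'S METHOD FOR LINEAR PROGRAMMING WITHOUT CENTRING: AN ITERATION BOUND DOUBLY LOGARITHMIC IN THE ACCURACY

Claude

*Autonomous unpublished manuscript*

The primal-dual barrier-Newton method is investigated for a solvable linear programming problem with $n$ variables, under an explicit rule for the steps. No centring is used and non-degeneracy is not assumed. From any positive initial point, feasible or not, the method terminates or converges Q-quadratically. If the initial point is feasible and well centred, and two parameters of the rule are matched to the matrix and the accuracy, the duality gap is reduced by a factor $e^L$ in $O(n^3\ln^2(n\bar\chi^*)+n^2\ln L)$ iterations, where $\bar\chi^*$ depends only on the constraint matrix. Under the same conditions, the bounds $O(nL^2)$ and $2^{O(n)}\ln L$ are obtained uniformly in all the data. An example shows that no non-negative steps which keep the iterates positive can improve the order two or the growth $\ln L$.

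## INTRODUCTION

Evtushenko, Zhadan and Cherenkov [1] studied the method obtained by applying Newton's method directly to the optimality conditions of linear programming (LP). It is also known as primal-dual affine scaling. Their Theorem 3 gives quadratic convergence near a unique non-degenerate solution, without estimating the time needed to get near it. Their Theorem 5 bounds the number of iterations, under the hypothesis that a certain indicator vector remains bounded.

Let $e^L$, $L\ge3$, be the required reduction of the duality gap. Monteiro, Adler and Resende [2] proved that $O(nL^2)$ short steps in this direction suffice from a well centred feasible point. Monteiro and Wright [3, 4] obtained global convergence with Q-order arbitrarily close to two, in [4] from infeasible points. The closest result to ours is that of Potra [5], who attains Q-order two together with the bound $O(nL^2\ln(nL^2)\ln\ln(nL^2))$. The papers [2]–[5] treat wider classes of problems than LP, but even for LP the bounds known to us for this method are at least quadratic in $L$.

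More is known for methods which return to the central path after each step. Layered least squares methods and their successors [6]–[8] have bounds independent of the right-hand side and the objective. For the usual predictor-corrector method, Monteiro and Tsuchiya [9] proved the bound $O(n^{3.5}\ln(n+\bar\chi^*)+n^2\ln L)$.

The purpose of this paper is to show that bounds of this kind need neither centring nor special directions. We retain the direction of [1] and change the rule for the steps. Theorem 1 gives quadratic convergence from every positive point of a solvable problem. The main result is Theorem 2. For a well centred feasible start and suitable parameters, it gives
$$O\big(n^3\ln^2(n\bar\chi^*)+n^2\ln L\big)$$
iterations. Thus, for a given matrix, $L^2$ is replaced by $\ln L$, uniformly in the right-hand side and the objective. The theorem also gives a bound depending only on the dimensions and $\ln L$, gives $O(nL^2)$ without the logarithmic factors of [5], and covers infeasible starts with larger bounds. No advantage over centred methods is claimed.

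Without a corrector, the errors in the products $x^iv^i$ accumulate. We show that each product can be appreciably disturbed only near a limited number of critical instants, or during a few very long steps.

Several ingredients come from earlier work. Allowing a controlled loss of centrality goes back to [2]–[5]. The division of a path into curved and straight parts is due to [6], and the doubly logarithmic cost of crossing a straight part to [9]. Near-monotonicity and counting by coordinates are used in [6, 8]. The use of an optimal pair to fix the critical scales was suggested by the circuit arguments of [10].

## 1. STATEMENT OF THE PROBLEM, CHOICE OF THE STEPS

Consider the pair of problems
$$\min\{c^\top x:\ Ax=b,\ x\ge0\},\qquad \max\{b^\top u:\ v=c-A^\top u\ge0\},\tag{1.1}$$
where $A$ is an $m\times n$ matrix of rank $m$, $1\le m<n$. Superscripts denote components, and $e_n$ is the vector of ones. Products, quotients and functions of vectors are taken componentwise.

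Put $V=c+\operatorname{im}A^\top$. A point $z=[x,v]$ is *positive* if $x>0$ and $v>0$. A positive point is *feasible* if $Ax=b$ and $v\in V$. We assume throughout that there is a solution $z_*=[x_*,v_*]$, that is, a non-negative point satisfying
$$Ax=b,\qquad v\in V,\qquad xv=0.$$

A full Newton step for this system leads from a positive point $z$ to $[x\eta,\ v(e_n-\eta)]$, where the *indicator vector* $\eta$ is the unique solution of
$$A(x\eta)=b,\qquad v(e_n-\eta)\in V.\tag{1.2}$$
For $v\in V$ this is the vector (1.5) of [1]; we also allow $v\notin V$. The method is
$$x_{k+1}=x_k\big(e_n-\tau_k(e_n-\eta_k)\big),\qquad v_{k+1}=v_k(e_n-\alpha_k\eta_k).\tag{1.3}$$

Write $w=xv$, $\Phi=x^\top v$ and $\psi=\eta(e_n-\eta)$. Fix parameters $0<g\le h\le1/10$. Let $h_k$ be the point of the segment $[g,h]$ nearest to $\|\psi_k\|_\infty$, and take
$$\alpha_k=\tau_k=\frac{h_k}{h_k+\|\psi_k\|_\infty}.\tag{1.4}$$

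If $\psi_k=0$, then $\eta_k$ consists of zeros and ones and $\alpha_k=1$. In that case $z_{k+1}$ is a strictly complementary solution ($x_{k+1}+v_{k+1}>0$), and the method terminates. Otherwise $\alpha_k<1$ and
$$w_{k+1}=(1-\alpha_k)w_k(e_n+\varepsilon_k),\qquad \varepsilon_k=\frac{\alpha_k^2\psi_k}{1-\alpha_k},\qquad \|\varepsilon_k\|_\infty=h_k\alpha_k.\tag{1.5}$$
For any step $\alpha\in[0,\alpha_k]$, the product $w_k^i$ is multiplied by $1-\alpha+\alpha^2\psi_k^i\ge(1-\alpha_k)(1-h)>0$. By continuity, $z_{k+1}$ is positive.

Put
$$\nu_k=\prod_{j<k}(1-\alpha_j),\qquad t_k=-\ln\nu_k.$$
The residuals of the linear equations at $z_k$ are $\nu_k$ times those at $z_0$. If $z_0$ is feasible, the primal and dual increments are orthogonal, so that $w_k^\top\psi_k=0$ and $\Phi_k=\nu_k\Phi_0$. We say that *accuracy $e^{-L}$ is attained* at $z_k$ if $\nu_k\le e^{-L}$ and $\Phi_k\le2e^{-L}\Phi_0$.

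Given a solution $z_*$, let $\rho=\sigma=0$ if $z_0$ is feasible, and let $\rho=x_0-x_*$, $\sigma=v_0-v_*$ otherwise. The point $z=z_k$ satisfies, with $\nu=\nu_k$,
$$x-x_*-\nu\rho\in\ker A,\qquad v-v_*-\nu\sigma\in\operatorname{im}A^\top.\tag{1.6}$$
Put $[\bar x,\bar v]=\nu z_0+(1-\nu)z_*$. In both cases (1.6) implies that $x-\bar x$ is orthogonal to $v-\bar v$. This gives the standard identity (cf. [11])
$$\bar x^\top v+\bar v^\top x=x^\top v+\bar x^\top\bar v.\tag{1.7}$$

## 2. CONVERGENCE OF THE METHOD

For a positive point satisfying (1.6), put $\delta=\sqrt{x/v}$. Let $\Pi$ be the orthogonal projector onto the row space of $\hat A=AD(\delta)$, where $D(\delta)$ is the diagonal matrix with diagonal $\delta$. We have $\sqrt w\,\eta=x\eta/\delta=\delta v\eta$, and similarly for $e_n-\eta$. Hence (1.2) and (1.6) give
$$\begin{aligned}\sqrt w\,\eta&=\Pi(x_*/\delta)+(I_n-\Pi)(\nu\sigma\delta),\\ \sqrt w\,(e_n-\eta)&=(I_n-\Pi)(v_*\delta)+\Pi(\nu\rho/\delta).\end{aligned}\tag{2.1}$$
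At a feasible point these vectors equal $\Pi\sqrt w$ and $(I_n-\Pi)\sqrt w$.

A *tableau* is a matrix $A_J^{-1}A$, where $A_J$ is a non-singular $m\times m$ submatrix of $A$. Let $\mathcal E$ be the set of logarithms of the absolute values of all non-zero entries of all tableaux. This set is finite and contains $0$. It is symmetric about $0$, because pivoting on an entry produces its reciprocal. Put
$$d_{ij}=d_{ji}=\operatorname{dist}\big(\ln(\delta^i/\delta^j),\mathcal E\big).$$

**Lemma 1.** *The $(i,j)$ entries of $\Pi$ and $I_n-\Pi$ do not exceed $e^{-d_{ij}}$ in absolute value.*

**Proof.** This is clear for $i=j$. For $i\ne j$ we use the classical determinantal form of the projector (cf. [12]). For a set $I$ of $m-1$ column indices, put
$$\theta_{Ii}=\frac{\det[\hat A_I,\hat A_i]}{\sqrt{\det\hat A\hat A^\top}}.$$
The Cauchy–Binet formula, applied to $\det(\hat A\hat A^\top+\hat A_j\hat A_i^\top)=(1+\Pi_{ij})\det\hat A\hat A^\top$, gives
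$$\Pi_{ij}=\sum_I\theta_{Ii}\theta_{Ij}.$$
In a non-zero term, $I$ contains neither $i$ nor $j$. By Cramer's rule, $\ln|\theta_{Ii}/\theta_{Ij}|$ differs from $\ln(\delta^i/\delta^j)$ by an element of $\mathcal E$. Therefore
$$|\theta_{Ii}\theta_{Ij}|\le e^{-d_{ij}}(\theta_{Ii}^2+\theta_{Ij}^2).$$
The sets $I\cup\{i\}$ and $I\cup\{j\}$ which occur are all distinct. By the Cauchy–Binet formula again, the squares sum to at most one. $\square$

Let $\chi=\exp\max\mathcal E$. Then $e^{-d_{ij}}\le\chi\min\{\delta^i/\delta^j,\delta^j/\delta^i\}$, and (2.1) yields
$$|\eta^i|\le\frac{\chi}{v^i}\sum_j\Big(\frac{x_*^jv^j}{x^j}+\nu|\sigma^j|\Big),\qquad |1-\eta^i|\le\frac{\chi}{x^i}\sum_j\Big(\frac{v_*^jx^j}{v^j}+\nu|\rho^j|\Big).\tag{2.2}$$

**Theorem 1.** *Let problems* (1.1) *be solvable, let $z_0$ be any positive point, and let $0<g\le h\le1/10$. Then method* (1.3), (1.4) *either terminates at a strictly complementary solution or converges to such a solution $z_\infty$. In the latter case*
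$$\|z_{k+1}-z_\infty\|\le C\|z_k-z_\infty\|^2,$$
*with $C$ independent of $k$.*

**Proof.** Suppose that the method does not terminate. In this proof $C$ denotes various constants independent of $k$. By the Goldman–Tucker theorem, a solvable LP problem has a strictly complementary solution [11]. Take it as $z_*$, and let $B$ and $N$ be the supports of $x_*$ and $v_*$.

Since $(1-\alpha)^h\le1-h\alpha$ and $1+h\alpha\le(1-h\alpha)^{-1}$, formula (1.5) gives
$$\nu_k^{1+h}w_0\le w_k\le\nu_k^{1-h}w_0.$$
The right-hand side of (1.7) is therefore at most $C\nu_k^{1-h}$. The components of $\bar x^B$ and $\bar v^N$ are bounded away from zero. Thus the components of $v_k^B$ and $x_k^N$ are at most $C\nu_k^{1-h}$, and consequently those of $x_k^B$ and $v_k^N$ are at least $\nu_k^{2h}/C$. By (2.2),
$$\|\eta_k^N\|+\|(e_n-\eta_k)^B\|\le C\nu_k^{1-5h}\le C\sqrt{\nu_k}.\tag{2.3}$$

It follows that $\psi_k$ is bounded, so the steps are bounded away from zero and $\nu_k$ decreases geometrically. The right-hand sides of (2.3) are then summable. By (1.3), $x_k^B$ and $v_k^N$ have positive limits, while $x_k^N$, $v_k^B$ and the residuals tend to zero. Hence $z_k$ converges to a strictly complementary solution $z_\infty$.

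Now put $\omega_k=\|x_k^N\|_1+\|v_k^B\|_1+\nu_k$. Since $x_k^B$ and $v_k^N$ are bounded away from zero, (2.2) bounds the left-hand side of (2.3) by $C\omega_k$. Therefore $1-\alpha_k\le\|\psi_k\|_\infty/g\le C\omega_k$, and (1.3) gives
$$\omega_{k+1}\le C\omega_k^2,\qquad \|z_{k+1}-z_k\|\le C\omega_k.$$
Summing the increments, we obtain $\|z_k-z_\infty\|\le C\omega_k$.

It remains to check that $\omega_k\le C\|z_k-z_\infty\|$, and only the term $\nu_k$ needs attention. If $z_0$ is infeasible, the residual at $z_k$ is $\nu_k$ times a fixed non-zero vector, and the residual at $z_\infty$ is zero. If $z_0$ is feasible, then $\nu_k\Phi_0=x_*^\top v_k+v_*^\top x_k$. In both cases $\nu_k\le C\|z_k-z_\infty\|$. $\square$

## 3. NON-LOCAL PROPERTIES OF THE INDICATOR VECTOR

The constants in Theorem 1 depend on all the data. To obtain uniform estimates, we introduce a characteristic of the initial point and a characteristic of the matrix.

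If $z_0$ is feasible, take any solution $z_*$ and put $\zeta=1$. Otherwise take a solution $z_*$ and a number $\zeta\ge1$ such that $z_*\le\zeta z_0$. Define
$$R=\frac{\zeta^2\Phi_0}{\min_iw_0^i}\ge n.$$
We call a feasible point *well centred* if $R=O(n)$. On the central path $R=n$. The same is true of the start $x_0=v_0=Me_n$ when $M\ge\|z_*\|_\infty$.

We say that $A$ is *of type $(s,\lambda)$* if, after some positive scaling of its columns, every element of $\mathcal E$ lies within distance $\lambda$ of a set $\mathcal C$ of at most $s$ points. Let $\bar\chi^*$ be the infimum of $\max_J\|A_J^{-1}A\|_2$ over such scalings; this is the condition number used in [7, 9]. Every matrix is of both the types
$$\big(1,\ \ln(2\bar\chi^*)\big)\qquad\text{and}\qquad\Big(mn\tbinom nm,\ 0\Big).\tag{3.1}$$

Fix a type and put
$$S=ns^2,\qquad \ell=\lambda+\ln(sR),\qquad \Lambda=4\lambda+4\ln(52R)+2\ln(100sR^3).$$
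Then $\Lambda=O(\ell)$ and $e^\Lambda\ge10^{10}s^2R^{10}$.

The quantities $\eta_k$, $\alpha_k$ and $R$ are unchanged by a scaling of the columns, with the corresponding scaling of $x$, $v$ and $c$. They are also unchanged when $c$ and $v$ are multiplied by a positive number. In Sections 3 and 4 we may therefore assume that the scaling in the definition of the type has been made, and that $\min_iw_0^i=1$. Then $\zeta^2\Phi_0=R$.

For $0<\nu\le1$, let $\Omega(\nu)$ be the set of positive points which satisfy (1.6) and
$$\nu w_0/2\le w\le2\nu w_0.$$
On this set $w^i\ge\nu/2$ and $\Phi\le2\nu R$.

**Lemma 2.** *Let $z\in\Omega(\nu)$. Then:*

*(1) each of the vectors $x_*/\delta$, $\nu\sigma\delta$, $v_*\delta$, $\nu\rho/\delta$ has $1$-norm at most $4R\sqrt{2\nu}$;*

*(2) $\|\psi\|_\infty\le256R^2$, and $\|\psi\|_\infty\le2R$ if $z_0$ is feasible;*

*(3) if $z'\in\Omega(\nu')$ and $\nu'\le\nu$, then $z'\le26Rz$.*

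**Proof.** We first show that
$$x_*^\top v+v_*^\top x\le4R\nu,\qquad |\rho|^\top v+|\sigma|^\top x\le4R.\tag{3.2}$$
For a feasible start the left-hand sides equal $\Phi$ and $0$. Otherwise, the right-hand side of (1.7) is at most
$$2\nu\Phi_0+\nu^2\Phi_0+2\nu(1-\nu)\zeta\Phi_0\le4\zeta\nu\Phi_0.$$
The vectors $x_*$ and $\nu|\rho|$ do not exceed $\zeta\bar x$, while $v_*$ and $\nu|\sigma|$ do not exceed $\zeta\bar v$. This gives (3.2).

Statement (1) follows because $1/\delta=v/\sqrt w$ and $\delta=x/\sqrt w$. By (2.1), the components of $\eta$ and $e_n-\eta$ are then at most $16R$ in absolute value. In the feasible case,
$$w^i|\psi^i|\le\|\Pi\sqrt w\|_2\,\|(I_n-\Pi)\sqrt w\|_2\le\Phi/2.$$
This proves (2).

Finally, put $\theta=\nu-\nu'\le\nu$. The vectors $x-x'-\theta\rho$ and $v-v'-\theta\sigma$ are orthogonal. Expand their product, and use (3.2) at both points together with $|\rho|^\top|\sigma|\le R$. We obtain
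$$v^\top x'+x^\top v'\le4\nu R+8\nu R+\nu R=13\nu R.$$
Division by $w^i\ge\nu/2$ gives (3). $\square$

On $\Omega(\nu)$ we use the logarithmic coordinates
$$p=\ln(\sqrt\nu\,\delta),\qquad q=\ln(\sqrt\nu/\delta).$$
They satisfy
$$p^i+q^i=\ln\nu,\qquad d_{ij}=\operatorname{dist}(p^i-p^j,\mathcal E)=\operatorname{dist}(q^i-q^j,\mathcal E).\tag{3.3}$$
Let $P_0$ consist of the numbers $\ln x_*^j$ and $-\ln|\sigma^j|$, and let $Q_0$ consist of the numbers $\ln v_*^j$ and $-\ln|\rho^j|$, with zero components omitted. If either set is empty, then $\psi=0$ by (2.1) and the method terminates in one step. We exclude this case and put
$$\varphi^i=\operatorname{dist}(p^i,P_0+\mathcal E)+\operatorname{dist}(q^i,Q_0+\mathcal E).$$

**Lemma 3.** *On $\Omega(\nu)$ we have $|\psi^i|\le(100R^3)^2e^{-\varphi^i}$ for all $i$.*

**Proof.** Let $f$ be the absolute value of a non-zero $j$th component of $x_*/\delta$ or $\nu\sigma\delta$, divided by $\sqrt\nu$. Then $f=e^{\pm(p^j-a)}$ for some $a\in P_0$. Lemma 2 gives $f\le4\sqrt2R$, and so
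$$f\le32R^2\min\{f,1/f\}=32R^2e^{-|p^j-a|}.$$
Moreover, $d_{ij}+|p^j-a|\ge\operatorname{dist}(p^i,P_0+\mathcal E)$. The $i$th component of the first equation of (2.1) contains at most $2n$ such terms, and $\sqrt{\nu/w^i}\le\sqrt2$. By Lemma 1,
$$|\eta^i|\le64\sqrt2\,nR^2e^{-\operatorname{dist}(p^i,P_0+\mathcal E)}\le100R^3e^{-\operatorname{dist}(p^i,P_0+\mathcal E)}.$$
The second equation of (2.1) gives the same estimate for $|1-\eta^i|$, with $q^i$ and $Q_0$ in place of $p^i$ and $P_0$. It remains to multiply the two estimates. $\square$

Thus $\psi^i$ is appreciable only when $[p^i,q^i]$ is near a node of a fixed planar grid. An almost monotone sequence can visit only a number of nodes comparable to the number of lines of the grid. The next lemma makes this precise. It does not require the points to lie on one weighted central path.

**Lemma 4.** *Let $z_k\in\Omega(e^{-t_k})$ for $0\le k<K$, where the $t_k$ increase. There are sets $\mathcal T_1,\dots,\mathcal T_n$, each of at most $4S$ real numbers, with the following properties. Put*
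$$r_k^i=\operatorname{dist}(t_k,\mathcal T_i),\qquad J_k=\{i:\ r_k^i\le3\Lambda\}.$$
*Then*
$$|\psi_k^i|\le e^{\Lambda-r_k^i}\quad\text{for all } i.\tag{3.4}$$
*If $z_0$ is feasible, then also*
$$|\psi_k^i|\le16\sum_{j\in J_k}w_0^j\quad\text{for } i\in J_k.\tag{3.5}$$

**Proof.** The sets $P=P_0+\mathcal C+\mathcal C$ and $Q=Q_0+\mathcal C+\mathcal C$ have at most $2S$ points each. By (3.3) and the triangle inequality, for all $i$ and $j$,
$$\operatorname{dist}(p^j,P)+\operatorname{dist}(q^j,Q)\le\varphi^i+2d_{ij}+4\lambda.\tag{3.6}$$

Fix $j$. We have $p^j=\ln x^j-\frac12\ln(w^j/\nu)$, and $w^j/\nu$ varies by a factor of at most four. By Lemma 2(3), the number $p_k^j$ exceeds the running minimum $\hat p_k=\min_{l\le k}p_l^j$ by at most $\beta=\ln(52R)$. The same holds for $q_k^j$ and its running minimum $\hat q_k$.

Let $a_k\in P$ and $a_k'\in Q$ be the points nearest to $\hat p_k$ and $\hat q_k$, taking the smaller point in a tie. Both sequences are non-increasing, so the pair $[a_k,a_k']$ takes at most $|P|+|Q|\le4S$ values. Define $\mathcal T_j$ to be the set of values of $-a_k-a_k'$. Since $t_k=-p_k^j-q_k^j$,
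$$r_k^j\le\operatorname{dist}(p_k^j,P)+\operatorname{dist}(q_k^j,Q)+4\beta.$$

We now omit the subscript $k$. Combining the last inequality with (3.6) and Lemma 3 gives
$$|\psi^i|e^{-2d_{ij}}\le e^{\Lambda-r^j}\quad\text{for all } i,j.\tag{3.7}$$
For $j=i$ this is (3.4).

Let $z_0$ be feasible and $i\in J$. If $|\psi^i|\le1$, then (3.5) holds because $w_0^i\ge1$. Otherwise, (3.7) and Lemma 1 give $\Pi_{ij}^2\le e^{-2\Lambda}$ for $j\notin J$. Put $W=\sum_{j\in J}w^j\ge\nu/2$. The rows of $\Pi$ have Euclidean norm at most one, and hence
$$\sqrt{w^i}\,|\eta^i|=|(\Pi\sqrt w)^i|\le\sqrt W+e^{-\Lambda}\sqrt{n\Phi}\le2\sqrt W.$$
The same argument with $I_n-\Pi$ gives $\sqrt{w^i}\,|1-\eta^i|\le2\sqrt W$. Therefore $|\psi^i|\le4W/w^i$, which implies (3.5). $\square$

## 4. THE NUMBER OF ITERATIONS

Let $L\ge3$, and put
$$T=\min\{L,\ S\ell\},\qquad H=\begin{cases}RT,&z_0\text{ feasible},\\ R^2\min\{L,\ nS\ell\},&\text{otherwise}.\end{cases}$$
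Note that $T\ge1$ and $H\ge n$. The accumulated error is measured by
$$E_k=\max_i\sum_{j<k}|\varepsilon_j^i|.$$
By (1.5), the components of $w_k/(\nu_kw_0)$ lie between $1-E_k$ and $e^{E_k}$. Thus $E_k\le1/2$ implies $z_k\in\Omega(\nu_k)$. In this section $C$ denotes absolute constants.

**Lemma 5.** *Suppose that $K\ge1$ steps of method* (1.3), (1.4) *have been made without termination, and that $t_{K-1}<L$ and $E_{K-1}\le1/2$. Then*
$$E_K\le\min\Big\{h(L+1),\ \ C(hS\ell+gS\ln L)+\tfrac14\Big\},\tag{4.1}$$
$$K\le\frac{CH}{h}+\min\Big\{2L+2,\ \frac{2n}{g}\Big\}.\tag{4.2}$$

**Proof.** Lemma 4 applies to $z_0,\dots,z_{K-1}$, and all sums over $k$ below are restricted to $k<K$. Put
$$\Delta_k=t_{k+1}-t_k=-\ln(1-\alpha_k).$$
Since $\alpha_k\le\min\{1,\Delta_k\}$, the sum of the $\alpha_k$ for which $t_k$ lies in an interval of length $a$ is at most $a+1$. In particular, $\sum_k\alpha_k\le L+1$. For each $i$ we also have
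$$\sum_{k:\ i\in J_k}\alpha_k\le4S(6\Lambda+1)\le28S\Lambda,\tag{4.3}$$
$$\sum_{k:\ i\notin J_k}\alpha_ke^{\Lambda-2r_k^i/3}\le16S\sum_{l\ge0}e^{-\Lambda-2l/3}\le\frac1{4n}.\tag{4.4}$$
To obtain (4.4), divide the two rays $|t-\theta|>3\Lambda$ into unit intervals, for each $\theta\in\mathcal T_i$.

*The accumulated error.* The first bound in (4.1) follows from $|\varepsilon_k^i|\le h\alpha_k$. For the second, fix $i$ and divide the steps into three classes.

1. Steps with $i\in J_k$ contribute at most $28hS\Lambda$ to $\sum_k|\varepsilon_k^i|$, by (4.3).

2. If $i\notin J_k$ and $\Delta_k<r_k^i/3$, then (3.4) gives
$$|\varepsilon_k^i|=\alpha_k^2e^{\Delta_k}|\psi_k^i|\le\alpha_ke^{\Lambda-2r_k^i/3}.$$
By (4.4), these steps contribute at most $1/4$.

3. If $i\notin J_k$ and $\Delta_k\ge r_k^i/3$, then $\Delta_k\ge1$ and $\alpha_k>1/2$. Hence $\|\psi_k\|_\infty<h_k$, which forces $h_k=g$. Each such step contributes at most $g$.

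To count the steps of the third class, assign each of them to a point $\theta\in\mathcal T_i$ nearest to $t_k$. Let $\theta'$ be the projection of $\theta$ onto $[0,L]$, and put $y_k=1+|t_k-\theta'|$. Then $1\le y_k\le L+1$ and
$$\Delta_k\ge\max\{1,\ |t_k-\theta'|/3\}\ge y_k/4.$$
Among the steps assigned to $\theta$ with $t_k<\theta'$, each value of $y_k$ is at most $3/4$ of the preceding one. Among those with $t_k\ge\theta'$, each value is at least $5/4$ of the preceding one. Thus $O(\ln L)$ steps are assigned to $\theta$, and the third class contains $O(S\ln L)$ steps. This proves (4.1).

*The number of steps.* There are at most $2L+2$ steps with $\alpha_k\ge1/2$. Each of them has $\|\varepsilon_k\|_1\ge g/2$, whereas
$$\sum_k\|\varepsilon_k\|_1\le nE_K\le n(1/2+h)\le n.$$
Their number is therefore also at most $2n/g$.

If $\alpha_k<1/2$, then $h_k=h$ and $\alpha_k\|\psi_k\|_\infty=h(1-\alpha_k)>h/2$. So it suffices to prove that
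$$\Sigma=\sum_k\alpha_k\|\psi_k\|_\infty=O(H).$$

For a feasible start, Lemma 2 gives $\Sigma\le2R(L+1)$. On the other hand, by Lemma 4,
$$\|\psi_k\|_\infty\le16\sum_{j\in J_k}w_0^j+\sum_{j\notin J_k}e^{\Lambda-r_k^j}.$$
Multiply by $\alpha_k$, sum over $k$, and use (4.3), (4.4) and $\sum_jw_0^j=R$. This gives $\Sigma\le448RS\Lambda+1/4$. Hence $\Sigma=O(RT)$.

For an arbitrary start, Lemma 2 gives $\Sigma\le256R^2(L+1)$. It also allows us to replace each term $16w_0^j$ in the last display by $256R^2$, which gives $\Sigma=O(R^2nS\Lambda)$. Again $\Sigma=O(H)$. $\square$

**Theorem 2.** *There are absolute constants $0<\gamma\le1/10$ and $C$ with the following property. Let problems* (1.1) *be solvable, let $A$ be of type $(s,\lambda)$, let $z_0$ be positive, and let $L\ge3$. If*
$$0<h\le\frac{\gamma}{T},\qquad 0<g\le\min\Big\{h,\ \frac{\gamma}{S\ln L}\Big\},\tag{4.5}$$
*then method* (1.3), (1.4) *attains accuracy $e^{-L}$ after at most*
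$$\frac{CH}{h}+\min\Big\{2L+2,\ \frac{2n}{g}\Big\}$$
*iterations. For the largest parameters allowed by* (4.5), *this number is*
$$O\big(HT+\min\{L,\ nS\ln L\}\big).\tag{4.6}$$

**Proof.** Choose $\gamma$ so small that (4.5) makes the right-hand side of (4.1) at most $1/2$. The first expression in (4.1) is used when $T=L$, and the second when $T=S\ell$.

Let $K$ be the first index for which $t_K\ge L$ or $\psi_K=0$. It is finite by the proof of Theorem 1. Since $E_0=0$, induction using (4.1) gives $E_k\le1/2$ for all $k\le K$. Hence $K$ satisfies (4.2) and $z_K\in\Omega(\nu_K)$.

If $t_K\ge L$, the accuracy is attained at $z_K$. Otherwise one more step gives an exact solution. Substituting the largest parameters gives (4.6). $\square$

Taking the two types (3.1), we obtain the following bounds. By Theorem 1, the sequences concerned also terminate or converge Q-quadratically.

**Corollary.** *Let $z_0$ be feasible with $R=O(n)$, and let the parameters be the largest allowed by* (4.5). *For the first type in* (3.1), *accuracy $e^{-L}$ is attained in*
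$$O\Big(\min\big\{nL^2,\ \ n^3\ln^2(n\bar\chi^*)+n^2\ln L\big\}\Big)$$
*iterations. For the second type, the number of iterations is at most*
$$\min\big\{2^{O(n)},\ n^{O(\min\{m,n-m\})}\big\}\,\ln L,$$
*whatever the real data $A$, $b$, $c$. For an infeasible start with $R=O(n)$, the second bound remains valid and the first becomes*
$$O\Big(\min\big\{n^2L^2,\ \ n^5\ln^2(n\bar\chi^*)+n^2\ln L\big\}\Big).$$

For a totally unimodular matrix, as in network flow problems, $\bar\chi^*\le n$. The bound from a well centred feasible point is then $O(n^3\ln^2n+n^2\ln L)$.

Intermediate types are also useful. Suppose that the minors of $A$ are polynomials in a parameter $M$, of degree at most $m$, with integer coefficients bounded in absolute value by $U$. For $M\ge2U+1$, a non-zero minor of degree $j$ has absolute value between $M^j/2$ and $(U+1/2)M^j$. Thus $A$ is of type $(2m+1,\ln(2U+1))$, and the bound (4.6) for a given $R$ does not depend on $M$.

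For $s=1$, knowledge of $\bar\chi^*$ can be dispensed with. Begin with $h=1/10$, and always take $g=\min\{h,\gamma/(n\ln L)\}$. Whenever $E_k>1/2$ before the accuracy is attained, halve $h$ and return to $z_0$. Each run is bounded by (4.2), up to one terminating step, and any run with $h\le\gamma/T$ succeeds. The total number of iterations is therefore $O(HT+n^2\ln L\,\ln(2T))$.

## 5. A LOWER BOUND FOR ARBITRARY NON-NEGATIVE STEPS

The method of [1] permits different primal and dual steps. We show that this freedom cannot in general improve the dependence on the accuracy. Take
$$A=\begin{bmatrix}1&0&1&2\\0&1&2&4\end{bmatrix},\qquad b^\top=[1,1],\qquad c^\top=[0,0,1,1].$$
The solution $x_*^\top=[1,1,0,0]$, $v_*^\top=[0,0,1,1]$ is unique and non-degenerate. With $\xi=x^3+2x^4$ and $y=v^1+2v^2$, the feasibility equations are
$$x^1=1-\xi,\qquad x^2=1-2\xi,\qquad v^3=1+y,\qquad v^4=1+2y.\tag{5.1}$$
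Let $z_0$ be the feasible point with $x^3=x^4=v^1=v^2=1/30$. For this point $R=5$.

**Theorem 3.** *In this example, any steps $\alpha_k,\tau_k\ge0$ which keep the iterates* (1.3) *positive give $\Phi_k\ge43^{-2^k}$ for all $k$. Hence the order of convergence cannot exceed two, and accuracy $e^{-L}$ requires at least $\log_2L-2$ iterations.*

**Proof.** All the iterates are feasible. In this proof put
$$p=x^3(1-\eta^3)+2x^4(1-\eta^4),\qquad q=v^1\eta^1+2v^2\eta^2.$$
One step replaces $\xi$ by $\xi-\tau p$ and $y$ by $y-\alpha q$. Since the full Newton point also satisfies (5.1),
$$\eta^1=1+\frac p{x^1},\qquad \eta^2=1+\frac{2p}{x^2},\qquad \eta^3=\frac q{v^3},\qquad \eta^4=\frac{2q}{v^4}.$$
Thus $q=y+a_1p$ and $p=\xi-a_2q$, where $a_1=v^1/x^1+4v^2/x^2$ and $a_2=x^3/v^3+4x^4/v^4$. Eliminating $q$, we find
$$(1+a_1a_2)p=\frac{x^3}{v^3}+\frac{2x^4}{v^4}.$$

Suppose that $\xi,y\le1/10$, as is the case at $z_0$. Then $a_1\le1/4$ and $a_2\le1/5$, so that
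$$3\xi/4\le p\le\xi,\qquad y\le q\le1/8.$$
In particular, $\xi$ and $y$ do not increase, and these estimates hold at every iteration. They imply
$$0<\eta^3<\eta^4<1<\eta^1<\eta^2\le\frac54,$$
$$\eta^4-\eta^3=\frac q{v^3v^4}\ge\frac{v^1}2,\qquad \eta^2-\eta^1=\frac p{x^1x^2}\ge\frac{3x^4}2.$$

The affine function $1-\tau+\tau\eta$ equals one at $\eta=1$ and is positive at $\eta^3$. Its value at $\eta^4$ is therefore at least $(\eta^4-\eta^3)/(1-\eta^3)\ge v^1/2$. Similarly, $1-\alpha\eta$ equals one at $\eta=0$ and is positive at $\eta^2$. Its value at $\eta^1$ is at least $(\eta^2-\eta^1)/\eta^2\ge x^4$.

It follows that $\pi_k=x_k^4v_k^1$ satisfies $\pi_{k+1}\ge\pi_k^2/2$. Since $\pi_0=1/900$, we have $\pi_k\ge2\cdot1800^{-2^k}$. Finally,
$$\Phi_k=x_k^3+x_k^4+v_k^1+v_k^2\ge2\sqrt{\pi_k}\ge43^{-2^k}.$$
The bound on the number of iterations follows from $2\Phi_0<1$ and $\ln43<4$. $\square$

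## REFERENCES

1. EVTUSHENKO Yu.G., ZHADAN V.G. and CHERENKOV A.P., The use of Newton's method for linear programming. *Comput. Maths. Math. Phys.* **35**, 673–686, 1995.

2. MONTEIRO R.D.C., ADLER I. and RESENDE M.G.C., A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension. *Math. Oper. Res.* **15**, 191–214, 1990.

3. MONTEIRO R.D.C. and WRIGHT S.J., Superlinear primal-dual affine scaling algorithms for LCP. *Math. Program.* **69**, 311–333, 1995.

4. MONTEIRO R.D.C. and WRIGHT S.J., A superlinear infeasible-interior-point affine scaling algorithm for LCP. *SIAM J. Optim.* **6**, 1–18, 1996.

5. POTRA F.A., Primal-dual affine scaling interior point methods for linear complementarity problems. *SIAM J. Optim.* **19**, 114–143, 2008.

6. VAVASIS S.A. and YE Y., A primal-dual interior point method whose running time depends only on the constraint matrix. *Math. Program.* **74**, 79–120, 1996.

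7. DADUSH D., HUIBERTS S., NATURA B. and VÉGH L.A., A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix. *Math. Program.*, 2024; arXiv:1912.06252.

8. ALLAMIGEON X., DADUSH D., LOHO G., NATURA B. and VÉGH L.A., Interior point methods are not worse than Simplex. *SIAM J. Comput.*, 2025; arXiv:2206.08810.

9. MONTEIRO R.D.C. and TSUCHIYA T., A new iteration-complexity bound for the MTY predictor-corrector algorithm. *SIAM J. Optim.* **15**, 319–347, 2005.

10. DADUSH D., KOH Z.K., NATURA B., OLVER N. and VÉGH L.A., A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column. In: *Proc. 56th ACM Symposium on Theory of Computing*, 2024.

11. WRIGHT S.J., *Primal-Dual Interior-Point Methods.* SIAM, Philadelphia, 1997.

12. BEN-TAL A. and TEBOULLE M., A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.* **139**, 165–170, 1990.
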